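# The limit of adaptive weighting in kernel regression with an error-dependent remainder

Claude

*Autonomous unpublished manuscript*

We determine how much can be gained by weighting loss functions in local linear regression at an interior point. The error density is symmetric, continuous and positive. A fraction $\lambda$ of the quadratic bound on the Taylor remainder may depend on the error, so that $\lambda=0$ is the usual model. For the radius of a fixed-length equal-tailed confidence interval, we find the asymptotic minimax constant over all estimators. It is governed by an average of taut string energies, which lies between the information available to convex losses and the Fisher information. Given $\lambda$ and the remainder bound, a data-based combination of local quantiles at $q$ levels approaches this constant as $q$ grows, without knowledge of the error law. When $\lambda>0$ and the Fisher information is finite, estimators whose influence function is a kernel times a score can approach the constant if and only if the error density is log-concave. For $\lambda>0$, no fixed number of kernel–score products comes within a constant factor for all unimodal errors.

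**Keywords:** nonparametric regression; composite quantile; minimax efficiency; taut string

## 1. Introduction

Suppose that we wish to estimate $m$ at one point in the model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

where $\epsilon$ is independent of $X$ and has a symmetric density $f$. A local polynomial fit requires a kernel and a loss, and these are normally chosen separately. The kernel decides how much an observation counts, and the same loss is applied at every distance from the point of interest.

Both choices have been studied closely. For linear smoothers, the best kernel over a class with bounded Taylor remainder is known (Sacks and Ylvisaker 1978; Fan 1993). For Gaussian errors, Donoho and Liu (1991), Donoho (1994) and Armstrong and Kolesár (2018) relate such smoothers to minimax bounds over all procedures. For other errors, Kai, Li, and Zou (2010) used a sum of quantile losses. Zheng, Gallagher, and Kulasekera (2013), following Bradic, Fan, and Wang (2011), combined least squares with $q$ quantile losses and estimated the best non-negative weights. Zhao and Xiao (2014) combined quantile estimators with weights of either sign.

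Zheng et al. (2013, Remark 3.1) state that their estimator reaches the efficiency of maximum likelihood as $q\to\infty$. Non-negative weights give a convex loss, however. Feng, Kao, Xu, and Samworth (2024) showed that convex losses are limited by the *antitonic information* $I^*(f)$, which is smaller than a finite Fisher information $I(f)$ unless $f$ is log-concave. Local likelihood (Tibshirani and Hastie 1987) attains the Fisher variance. Young, Shah, and Samworth (2026) attain it for an unknown conditional error law and come within a constant factor of the minimax risk.

This comparison treats the Taylor remainder as a shift of the whole error distribution. If the remainder can move different quantiles by different amounts, negative weights increase the bias, while non-negative weights do not. The extra bias is negligible near the point of interest and largest at the edge of the window. The best loss should therefore change across the window.

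In this paper, we solve this problem to the exact constant. We allow a fraction $\lambda$ of the remainder to depend on the error and measure accuracy by the radius of a confidence interval. Under the conditions of Section 3.1, we prove a lower bound for all estimators in terms of a quantity $I_\lambda(f)$ between $I^*(f)$ and $I(f)$. We then approach it with data-based quantile weights. For $\lambda>0$ and $I(f)<\infty$, we show that separate choice of kernel and loss is optimal exactly for log-concave errors, and we find the order of its largest possible cost.

The case $\lambda=0$ agrees with local likelihood theory, and our contribution is the case $\lambda>0$. Several ingredients are borrowed. The criterion is that of Huber (1968), and the matching of a hardest pair of hypotheses with an affine estimator follows Donoho (1994). The use of the density quantile function in an obstacle problem comes from Feng et al. (2024), whose problem has one obstacle where ours has two. Influence functions that do not factor into a design weight and a score occur under gross-error contamination (Krasker 1980). Chao and Dobriban (2023) study small perturbations of every observation in location, linear regression and density models. Their exact location and regression results concern moment classes and are attained by least squares.

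## 2. The model and the ring-weighted quantile estimator

Take the point of interest to be $0$. Fix $L>0$ and $\lambda\in[0,1]$. We observe $n$ independent copies $(X_i,Y_i)$ of

$$Y=\theta+\theta_1X+\sigma(X)\epsilon+r(X)+\eta,\qquad |r(X)|\le(1-\lambda)LX^2,\quad |\eta|\le\lambda LX^2. \tag{2}$$

Here $X$ has density $g$, and $\epsilon$ is independent of $X$, with density $f$ and distribution function $F$. The function $r$ is measurable, and the random variable $\eta$ may depend on $(X,\epsilon)$ in any way. For given $f$, $g$ and $\sigma$, let $\mathcal P_\lambda$ be the class of all laws (2). The target is $\theta$.

The class $\mathcal P_0$ is model (1) with a bounded Taylor remainder and $\theta=m(0)$. The classes increase with $\lambda$. By quantile coupling, $\mathcal P_1$ consists of the laws whose conditional quantiles satisfy

$$|Q_{Y|X=x}(\tau)-\theta-\theta_1x-\sigma(x)F^{-1}(\tau)|\le Lx^2\qquad\text{for all }\tau\in(0,1)$$

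and almost every $x$. It imposes the Taylor condition on each quantile curve separately.

Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The *radius* of an estimator $T$ is

$$R_n(T)=\inf\{\delta>0:\ P(T-\theta>\delta)\le\alpha\text{ and }P(T-\theta<-\delta)\le\alpha\text{ for all }P\in\mathcal P_\lambda\}.$$

We now define the estimator. Let $b=n^{-1/5}$ and fix $q\ge1$. For $1\le k,k'\le q$, put $\tau_k=k/(q+1)$ and $\tau_{k,k'}=\tau_{k\wedge k'}-\tau_k\tau_{k'}$. For $1\le j\le q^2$, put $t_j=j/q$ and define the ring $B_j=\{u:t_j-1/q<|u|\le t_j\}$. Let $Q_k$ denote the $\lceil N\tau_k\rceil$th smallest of a collection of $N$ numbers.

*Step 1.* Let $\tilde s_k$ be the solution $s$ of
$$Q_k\{Y_i-sX_i:b\le X_i\le2b\}=Q_k\{Y_i-sX_i:-2b\le X_i\le-b\}.$$
This is a quantile version of the resistant line (Johnstone and Velleman 1985).

*Step 2.* Compute $\hat a_{jk}=Q_k\{Y_i-\tilde s_kX_i:X_i/b\in B_j\}$.

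*Step 3.* Put $\hat g=\#\{i:|X_i|\le b\}/(2nb)$ and $\hat d_k=(\tilde d_k+\tilde d_{q+1-k})/2$, where
$$\tilde d_k=\frac{\#\{i:|X_i|\le b,\ |Y_i-\hat a_{1k}-\tilde s_kX_i|\le b\}}{4nb^2\hat g}.$$

*Step 4.* Let $\mathcal W$ be the set of real arrays $w$ with $\sum_{j,k}w_{jk}=1$ and $w_{jk}=w_{j,q+1-k}$. Write $w_j=(w_{j1},\dots,w_{jq})$ and $N(v)=(1-\lambda)|\sum_kv_k|+\lambda\sum_k|v_k|$. Let $\hat w$ minimise over $\mathcal W$ the convex function

$$\hat\Gamma(w)=L\sum_jt_j^2N(w_j)+z\left\{\frac q{2\hat g}\sum_j\sum_{k,k'}\frac{w_{jk}w_{jk'}\tau_{k,k'}}{\hat d_k\hat d_{k'}}\right\}^{1/2}. \tag{3}$$

The *ring-weighted quantile estimator* is $\hat m_q=\sum_{j,k}\hat w_{jk}\hat a_{jk}$. It is set to zero if a step is undefined. It uses $L$, $\lambda$, $\alpha$ and $q$, but not $f$, $g$ or $\sigma$. The weights select the bandwidth, the kernel and the loss together.

## 3. Asymptotic properties

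### 3.1. *Regularity conditions and the information*

The following conditions are in force throughout.

(A) $f$ is symmetric about $0$, continuous and positive on $\mathbb R$.

(B) $g$ is continuous at $0$, and $g_0=g(0)>0$.

(C) $\sigma$ is positive and measurable, and $\sigma(x)=\sigma_0+\sigma_1x+O(x^2)$ as $x\to0$, where $\sigma_0=\sigma(0)$.

No moment of $\epsilon$ is required to exist.

Let $J=f\circ F^{-1}$ be the density quantile function. Let $\mathcal H$ be the Hilbert space of absolutely continuous functions $G$ on $[0,1]$ with $G(0)=G(1)=0$ and $\|G\|^2=\int_0^1G'^2<\infty$. For $\kappa\in[0,\infty]$, define

$$\mathcal E(\kappa)=\inf\{\|G\|^2:\ G\in\mathcal H,\ J\le G\le(1+\kappa)J\text{ on }(0,1)\},$$

with $\inf\emptyset=\infty$. A finite infimum has a unique minimiser $G_\kappa$, the taut string between $J$ and $(1+\kappa)J$.

The function $\mathcal E$ is positive and non-increasing, and $\mathcal E(0)=I(f)$. We write $I^*(f)=\mathcal E(\infty)$. The string $G_\infty$ is the least concave majorant of $J$, so this agrees with the antitonic information of Feng et al. (2024). Define

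$$I_\lambda(f)=\frac{15}{16}\int_{-1}^1(1-u^2)^2\,\mathcal E\big(\kappa_\lambda(u)\big)\,du,\qquad\kappa_\lambda(u)=\frac{2\lambda u^2}{1-u^2}. \tag{4}$$

The weight in (4) integrates to one, so $I^*(f)\le I_\lambda(f)\le I_0(f)=I(f)$. Finally, put

$$C(I)=L^{1/5}\left(\frac{15z^2\sigma_0^2}{16g_0I}\right)^{2/5},\qquad C(\infty)=0.$$

### 3.2. *The minimax constant*

**Theorem 3.1.** *Under conditions A–C, for every $\lambda\in[0,1]$ and every sequence of estimators $T_n$, which may depend on $f$, $g$ and $\sigma$,*

$$\liminf_{n\to\infty}n^{2/5}R_n(T_n)\ge C(I_\lambda(f)).$$

**Theorem 3.2.** *Under conditions A–C, for every $\lambda\in[0,1]$,*

$$\lim_{q\to\infty}\limsup_{n\to\infty}n^{2/5}R_n(\hat m_q)=C(I_\lambda(f)).$$

**Corollary 3.1.** *Under conditions A–C, $n^{2/5}\inf_TR_n(T)\to C(I_\lambda(f))$. In particular, the minimax radius is $o(n^{-2/5})$ if and only if the integral (4) diverges.*

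The proofs identify the best rule. With bandwidth $h$, an observation at $x=uh$ should be scored by $-(1-u^2)G'_{\kappa_\lambda(u)}(F(\epsilon))$. For $\lambda>0$, the string is confined to $J$ at the centre of the window, which gives the likelihood score. Towards the edge, its upper constraint is released.

*Remark 3.1.* For $m(x)=\pm Lx^2$, Corollary 3.1 of Zheng et al. (2013) gives bias $\pm Lh^2\int u^2K$ and variance $\sigma_0^2V_\beta\int K^2/(4g_0nh)$. Here $V_\beta=\int_0^1\psi_\beta^2$, where the combined score $\psi_\beta$ is non-decreasing on the quantile scale and satisfies $\int J\,d\psi_\beta=2$. The minimum of the absolute bias plus $z$ standard deviations, over $h$ and $K\ge0$, is $C(4/V_\beta)n^{-2/5}$. It is attained by the Epanechnikov kernel.

As in Feng et al. (2024), any $G\in\mathcal H$ with $G\ge J$ satisfies $2\le\int G\,d\psi_\beta\le\|G\|V_\beta^{1/2}$. Hence $4/V_\beta\le I^*(f)$. This bound is approached as $q\to\infty$ by quantile weights proportional to the numbers $\mu_k(\infty)$ in the proof of Lemma A.4. When $I^*(f)<\infty$, the best constant supplied by their formula can therefore be reduced by exactly the factor $\{I_\lambda(f)/I^*(f)\}^{2/5}$, and no further.

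### 3.3. *Estimators built from kernels and losses*

Let $P_0$ be the law $Y=\sigma(X)\epsilon$, and put $U_i=F(\epsilon_i)$. We say that $T_n$ has *rank at most $\ell$* if, under $P_0$,

$$n^{2/5}T_n=\mu+n^{-2/5}\sum_{i=1}^n\sum_{l=1}^{\ell}K_l(n^{1/5}X_i)\,\psi_l(U_i)+o_P(1). \tag{5}$$

Here $\mu$ is a constant, each $K_l$ is bounded and measurable with compact support, and each $\psi_l\in L^2(0,1)$ has integral zero.

The usual expansion of a local polynomial M-estimator with bandwidth proportional to $n^{-1/5}$ has this form with $\ell=1$, whether or not the loss is convex. This covers local likelihood and the composite losses of Kai et al. (2010) and Zheng et al. (2013). Giving each of $\ell$ losses its own kernel and bandwidth produces rank at most $\ell$.

Let $C_\ell$ be the infimum of $\liminf_nn^{2/5}R_n(T_n)$ over sequences of rank at most $\ell$. These sequences may depend on $f$, $g$ and $\sigma$.

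**Theorem 3.3.** *Suppose that conditions A–C hold and that $0<\lambda\le1$.*

*(a) Let $I(f)<\infty$. If $f$ is log-concave, then $I^*(f)=I_\lambda(f)=I(f)$ and $C_1=C(I_\lambda(f))$. Otherwise $I^*(f)<I_\lambda(f)<I(f)$ and $C_1>C(I_\lambda(f))$.*

*(b) If $I(f)<\infty$, then*
$$C_1\le\left\{2+\log\frac{I(f)}{I^*(f)}\right\}^{2/5}C(I_\lambda(f)).$$

*(c) For every integer $M\ge1$ there is a unimodal density $f_M$ with exponential tails, satisfying A and $I(f_M)/I^*(f_M)\le2^{M+3}$, for which*
$$C_\ell\ge\left(\frac{\sqrt\lambda\,M}{500\,\ell}\right)^{2/5}C(I_\lambda(f_M))\qquad\text{for all }\ell\ge1.$$

Thus, for fixed $\lambda>0$, the logarithm in (b) has the correct order. Part (c) also shows that no fixed number of kernels and losses is uniformly adequate, even if they are chosen with knowledge of $f$.

## 4. Examples

*Example 4.1.* For normal, logistic and Laplace errors, $G_\kappa=J$ for all $\kappa$. The constant in Remark 3.1 cannot be improved, and it remains the minimax constant in every class $\mathcal P_\lambda$.

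*Example 4.2.* Let $J$ interpolate linearly the values $0,1,4,1,0$ at $0,\frac14,\frac12,\frac34,1$. Then $f$ is unimodal and piecewise exponential, but not log-concave. The string $G_\kappa$ has the same knots, with value $4$ at $\frac12$ and $\min(1+\kappa,2)$ at $\frac14$ and $\frac34$. Hence $\mathcal E(\kappa)=64+16(1-\kappa)_+^2$, and

$$I^*(f)=64,\qquad I_\lambda(f)=64+\frac{16}{\sqrt{1+2\lambda}},\qquad I(f)=80.$$

The best convex loss uses only the median. The minimax rule uses the median over the whole window. It also gives negative weights to the quartiles, but only where $|u|<(1+2\lambda)^{-1/2}$.

## 5. Conclusion

For log-concave errors with finite Fisher information, the constant obtained by adaptive convex weighting cannot be improved. For other errors satisfying A with finite Fisher information it can, and (4) gives the exact amount. In that case, once part of the remainder may depend on the error, the optimal loss must vary with distance from the point of interest.

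The results concern one interior point and a quadratic remainder bound. They take $L$ and $\lambda$ as given and let $n$ grow before $q$. The exact constant is for the confidence radius. Markov's inequality shows that the maximum mean squared error of $T$ is at least $\alpha R_n(T)^2$, but we do not determine the exact constant for squared error.

## Appendix 1

We use $nb^5=1$ throughout. A *field* is a Borel map $u\mapsto H_u\in\mathcal H$ on $0<|u|<1$ such that

$$(1-u^2)J\le H_u\le(1-u^2+2\lambda u^2)J,\qquad|H|_2^2:=\int_{-1}^1\|H_u\|^2\,du<\infty. \tag{A1}$$

We put $H_u=0$ for all other $u$.

**Lemma A.1.** *Let $H$ be a field, let $c>0$ and put $\delta=Lc^2b^2$. There are laws $P_n^\pm\in\mathcal P_\lambda$ with $\theta=\pm\delta$ whose sample log-likelihood ratios against $P_0$ equal $\pm\Lambda_n-\Delta^2/2+o_P(1)$ under $P_0$, where*

$$\Lambda_n=-\frac\delta{\sigma_0}\sum_{i=1}^nH'_{X_i/(cb)}(U_i)\xrightarrow{L}N(0,\Delta^2),\qquad\Delta^2=\frac{L^2c^5g_0|H|_2^2}{\sigma_0^2}.$$

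*Proof.* For $0<|u|<1$, let $\varphi_u(y)=\int_{1/2}^{F(y)}d\tau/H_u(\tau)$. Its derivative is $(J/H_u)(F(y))$. By (A1), $\varphi_u$ is a $C^1$ bijection of $\mathbb R$ whose inverse has derivative in $[1-u^2,\,1-u^2+2\lambda u^2]$.

The variable $\varphi_u(\epsilon)$ has a positive, locally absolutely continuous density $p_u$, and

$$p_u(\varphi_u(y))=H_u(F(y)),\qquad(p_u'/p_u)(\varphi_u(y))=H_u'(F(y)).$$

Thus $(\sqrt{p_u})'$ has $L^2$ norm $\|H_u\|/2$. It follows that

$$t^{-1}\{\sqrt{p_u}(\cdot-t)-\sqrt{p_u}\}\to-(\sqrt{p_u})'\quad\text{in }L^2\text{ as }t\to0, \tag{A2}$$

and that the left side has norm at most $\|H_u\|/2$ for every $t\ne0$.

Write $u=X/(cb)$. Define $P_n^\pm$ by

$$Y=\sigma(X)\,\varphi_u^{-1}\big(\varphi_u(\epsilon)\pm\delta/\sigma(X)\big)\qquad\text{if }0<|u|<1,$$

and by $Y=\sigma(X)\epsilon$ otherwise. In the first case, the mean value theorem and $\delta u^2=LX^2$ give

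$$Y=\pm\delta+\sigma(X)\epsilon\mp(1-\lambda)LX^2+\eta,\qquad|\eta|\le\lambda LX^2.$$

When $|u|\ge1$ we have $\delta\le LX^2$, and we take $r=\mp(1-\lambda)\delta$ and $\eta=\mp\lambda\delta$. Hence $P_n^\pm\in\mathcal P_\lambda$, with $\theta=\pm\delta$.

For $0<|u|<1$, the likelihood ratio of one observation is $p_u(Z\mp\delta/\sigma(X))/p_u(Z)$, where $Z=\varphi_u(Y/\sigma(X))$. Elsewhere it is one. Write the $i$th ratio as $(1+V_i)^2$ with $V_i>-1$, and let $S_i$ be the $i$th summand of $\pm\Lambda_n/2$.

We have $ES_1=0$ and $n\delta^2cb=L^2c^5$. Change variables from $x$ to $u$ and apply dominated convergence, using (A2) and a multiple of $\|H_u\|^2$ as the bound. This gives

$$nE(V_1-S_1)^2\to0,\qquad nES_1^2\to\Delta^2/4,$$

together with Lindeberg's condition for the $S_i$. Since $E(1+V_1)^2=1$, we also have $nEV_1=-nEV_1^2/2\to-\Delta^2/8$. Therefore

$$\sum V_i=\sum S_i-\Delta^2/8+o_P(1),\qquad\sum V_i^2=\Delta^2/4+o_P(1),\qquad\max_i|V_i|=o_P(1).$$

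A second-order expansion of $2\sum\log(1+V_i)$ proves the lemma. ■

*Proof of Theorem 3.1.* We may assume that $I_\lambda(f)<\infty$. By monotonicity, $\mathcal E(\kappa_\lambda(u))$ is then finite for all $0<|u|<1$.

For $\kappa<\kappa'$ with $\mathcal E(\kappa)<\infty$, the projection inequality gives $\|G_\kappa-G_{\kappa'}\|^2\le\mathcal E(\kappa)-\mathcal E(\kappa')$. So $\kappa\mapsto G_\kappa$ is continuous outside a countable set, and

$$H_u^*=(1-u^2)G_{\kappa_\lambda(u)}$$

is a field with $|H^*|_2^2=16I_\lambda(f)/15$.

Suppose that $\liminf n^{2/5}R_n(T_n)<Lc^2$, and apply Lemma A.1 to $H^*$. Along a subsequence,

$$P_n^+(T_n\le0)\le\alpha,\qquad P_n^-(T_n\ge0)\le\alpha. \tag{A3}$$

The sum of these probabilities is at least the $P_0$-expectation of the smaller of the two likelihood ratios. By Fatou's lemma, its lower limit is at least

$$E\exp(-|\Lambda|-\Delta^2/2)=2\Phi(-\Delta),\qquad\Lambda\sim N(0,\Delta^2).$$

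Hence $\Delta\ge z$, which is equivalent to $Lc^2\ge C(I_\lambda(f))$. Since $Lc^2$ was any number above the lower limit, the theorem follows. ■

For the upper bound, put

$$\xi_k=F^{-1}(\tau_k),\quad d_k=f(\xi_k)/\sigma_0,\quad s_k=\theta_1+\sigma_1\xi_k,\quad\bar\sigma(x)=\sigma(x)-\sigma_0-\sigma_1x.$$

Let $\Gamma$ be the function (3) with $(g_0,d_k)$ in place of $(\hat g,\hat d_k)$. Stochastic orders in Lemmas A.2 and A.3 refer to an arbitrary sequence of laws in $\mathcal P_\lambda$.

**Lemma A.2.** *Let $B$ be a finite union of bounded intervals, of total length $|B|>0$, and let $\zeta=O_P(1)$. Then*

$$\begin{aligned}&b^{-2}\big[Q_k\{Y_i-(s_k+b\zeta)X_i:X_i/b\in B\}-\theta-\sigma_0\xi_k\big]\\&\qquad=W_{B,k}+\frac1{|B|}\int_B\left\{\frac{\xi_k\bar\sigma(bu)+r(bu)}{b^2}-\zeta u\right\}du+e+o_P(1),\end{aligned}$$

*where $e$ is a random variable with $|e|\le\lambda L\sup_Bu^2$, and*

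$$W_{B,k}=\frac{b^2}{g_0d_k|B|}\sum_{i:X_i/b\in B}\{\tau_k-1(U_i\le\tau_k)\}.$$

*Proof.* Let $h_n(u)$ be the integrand in the statement. After subtraction of $\theta+\sigma_0\xi_k$, the numbers whose quantile is taken are

$$\sigma(X_i)(\epsilon_i-\xi_k)+b^2h_n(X_i/b)+\eta_i.$$

Deleting the $\eta_i$ changes any order statistic by at most $\max|\eta_i|\le\lambda Lb^2\sup_Bu^2$. This accounts for $e$. Let $Q^\circ$ be the quantile after deletion.

First let $\zeta$ be fixed, so that $h_n$ is deterministic and bounded on $B$, uniformly for large $n$. We have $Q^\circ\le b^2v$ if and only if $S_n(v)\ge0$, where

$$S_n(v)=b^2\sum_{i:X_i/b\in B}\big[1\{\sigma(X_i)(\epsilon_i-\xi_k)\le b^2(v-h_n(X_i/b))\}-\tau_k\big].$$

For fixed $v$, conditions A–C show that $S_n(v)+g_0d_k|B|W_{B,k}$ has mean $g_0d_k\int_B(v-h_n)+o(1)$ and variance $O(nb^7)=o(1)$. Since $S_n$ is non-decreasing, the resulting linear approximation holds uniformly for bounded $v$. Since $W_{B,k}=O_P(1)$, it follows that

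$$b^{-2}Q^\circ=W_{B,k}+|B|^{-1}\int_Bh_n+o_P(1).$$

Both $b^{-2}Q^\circ$ and the integral term are Lipschitz in $\zeta$, with constant $\sup_B|u|$. The expansion is therefore uniform for bounded $\zeta$, and a random $\zeta=O_P(1)$ may be substituted. ■

**Lemma A.3.** *For $w\in\mathcal W$, let $T_w=\sum w_{jk}\hat a_{jk}$. Then*

$$\limsup_nn^{2/5}R_n(T_w)\le\Gamma(w),\qquad\limsup_nn^{2/5}R_n(\hat m_q)\le\min_{\mathcal W}\Gamma.$$

*If $w$ has the product form $w_{jk}=p_j\omega_k$, then $T_w$ has rank at most one.*

*Proof.* The difference of the two sides in Step 1 is continuous in $s$ and decreases at rate at least $2b$. By Lemma A.2, it is $O_P(b^2)$ at $s=s_k$. Thus $\tilde s_k=s_k+O_P(b)$.

Apply Lemma A.2 to the rings, for which $|B_j|=2/q$ and $\int_{B_j}u\,du=0$. We obtain

$$b^{-2}(\hat a_{jk}-\theta-\sigma_0\xi_k)=W_{B_j,k}+\xi_k\bar\sigma_j+\bar r_j+e_{jk}+o_P(1). \tag{A4}$$

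Here $\bar\sigma_j=O(1)$, $|\bar r_j|\le(1-\lambda)Lt_j^2$ and $|e_{jk}|\le\lambda Lt_j^2$. The first two of these quantities do not depend on $k$.

By the central limit theorem, the $W_{B_j,k}$ have a joint centred normal limit. It is independent across rings, and within a ring its covariances are $q\tau_{k,k'}/(2g_0d_kd_{k'})$.

For $w\in\mathcal W$, symmetry gives $\sum_kw_{jk}\xi_k=0$ for each $j$. Hence

$$b^{-2}(T_w-\theta)=\sum_{j,k}w_{jk}W_{B_j,k}+e_w+o_P(1),\qquad|e_w|\le L\sum_jt_j^2N(w_j). \tag{A5}$$

For any $\gamma>\Gamma(w)$, both one-sided error probabilities at radius $\gamma b^2$ therefore have upper limit strictly below $\alpha$. The sequence of laws was arbitrary, so the first bound follows. Under $P_0$ we have $e_w=0$, and (A5) proves the assertion about rank.

It remains to treat the estimated weights. Clearly $\hat g\to g_0$ in probability. Uniformly over $|X_i|\le b$,

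$$Y_i-\hat a_{1k}-\tilde s_kX_i=\sigma(X_i)(\epsilon_i-\xi_k)+O_P(b^2).$$

For any $t\in(0,1)$, with probability tending to one, the count defining $\tilde d_k$ thus lies between two binomial counts with means $(1\pm t+o(1))4nb^2g_0d_k\to\infty$. So $\hat d_k\to d_k$ in probability.

The second term of $\Gamma$ is a Euclidean norm, because $(\tau_{k,k'})$ is positive definite. It is strictly convex on the affine set $\mathcal W$, which does not contain $0$. Consequently $\Gamma$ has a unique minimiser $w^*$. The criterion is jointly continuous in $w$ and $(g_0,d_1,\dots,d_q)$, and is coercive in $w$ locally uniformly in the latter. Hence $\hat w\to w^*$ in probability.

Both $\hat w$ and $w^*$ lie in $\mathcal W$, so

$$b^{-2}(\hat m_q-T_{w^*})=\sum_{j,k}(\hat w_{jk}-w^*_{jk})\,b^{-2}(\hat a_{jk}-\theta-\sigma_0\xi_k)=o_P(1)$$

by (A4). This proves the second bound. ■

**Lemma A.4.** *Let $p:[0,1)\to[0,1]$ and $\kappa:[0,1)\to[0,\infty]$ be continuous except at finitely many points. Suppose that $p(u)\le1-u^2$, and that $\kappa(u)\ge\kappa_\lambda(u)$ whenever $p(u)>0$. If*

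$$\tilde I=\frac{15}8\int_0^1p(u)^2\mathcal E(\kappa(u))\,du>0,$$

*then $\limsup_{q\to\infty}\min_{\mathcal W}\Gamma\le C(\tilde I)$. If $\kappa$ is constant, weights of product form suffice.*

*Proof.* For a number $\kappa\in[0,\infty]$, let $\mathcal E_q(\kappa)$ be the minimum of $\|G\|^2$ over those $G\in\mathcal H$ that are linear between the knots $0,\tau_1,\dots,\tau_q,1$ and satisfy $J\le G\le(1+\kappa)J$ at $\tau_1,\dots,\tau_q$. The minimiser $G$ is unique, and hence symmetric about $1/2$.

Let $\mu_k(\kappa)$ be the decrease in its slope at $\tau_k$. Then $G'(\tau)=\sum_k\mu_k\{1(\tau\le\tau_k)-\tau_k\}$, so

$$\mathcal E_q(\kappa)=\sum_{k,k'}\mu_k\mu_{k'}\tau_{k,k'},\qquad\langle G,H\rangle=\sum_k\mu_kH(\tau_k)\quad(H\in\mathcal H).$$

Put $\omega_k(\kappa)=\mu_k(\kappa)J(\tau_k)$. Every feasible $H$ satisfies $\langle G,H\rangle\ge\|G\|^2$. This says that

$$\sum_k\omega_k(\kappa)v_k\ge\mathcal E_q(\kappa)\qquad\text{whenever }1\le v_k\le1+\kappa\text{ for all }k. \tag{A6}$$

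In particular, $\sum_k\omega_k>0$. If $\kappa=\infty$, then also $\mu_k\ge0$ for every $k$.

Suppose that $\kappa\ge\kappa_\lambda(u)$. Multiply (A6) by $1-u^2$ and minimise over $v\in[1,1+\kappa_\lambda(u)]^q$. Each $(1-u^2)v_k$ ranges over an interval with centre $1-(1-\lambda)u^2$ and half-width $\lambda u^2$. We obtain

$$\sum_k\omega_k(\kappa)-u^2N(\omega(\kappa))\ge(1-u^2)\mathcal E_q(\kappa). \tag{A7}$$

We also need lower semicontinuity: if $\kappa_q\to\kappa$, then

$$\liminf_q\mathcal E_q(\kappa_q)\ge\mathcal E(\kappa). \tag{A8}$$

Indeed, a sequence of minimisers that is bounded in $\mathcal H$ has a subsequence converging weakly and uniformly. Since $J$ is continuous on $(0,1)$, the limit lies between $J$ and $(1+\kappa)J$. The norm is weakly lower semicontinuous, which proves (A8).

Now fix $c$ with $Lc^2>C(\tilde I)$, and let $q>c$. Put $u_j=t_j/c$, $p_j=p(u_j)$ and $\kappa_j=\kappa(u_j)$, omitting indices with $u_j\ge1$. Define

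$$S=\sum_jp_j\sum_k\omega_k(\kappa_j),\qquad A=\sum_jp_j^2\mathcal E_q(\kappa_j),\qquad w_{jk}=p_j\omega_k(\kappa_j)/S,$$

and give the omitted rings weight zero. By (A8) and Fatou's lemma,

$$\liminf_q\frac{2A}{qc}\ge\frac{16}{15}\tilde I. \tag{A9}$$

For large $q$, we thus have $S>0$ and $w\in\mathcal W$. The weights have product form if $\kappa$ is constant.

By (A7) and $p_j\le1-u_j^2$, the first term of $\Gamma(w)$ is at most $Lc^2(1-A/S)$. Since $w_{jk}/d_k=\sigma_0p_j\mu_k(\kappa_j)/S$, the second term equals $z\sigma_0\{qA/(2g_0)\}^{1/2}/S$. Hence

$$\Gamma(w)\le Lc^2-\frac AS\left\{Lc^2-z\sigma_0\left(\frac q{2g_0A}\right)^{1/2}\right\}.$$

By (A9) and $Lc^2>C(\tilde I)$, the expression in braces is positive for large $q$. Let $Lc^2$ decrease to $C(\tilde I)$. ■

*Proof of Theorem 3.2.* Apply Lemma A.4 with $p(u)=1-u^2$ and $\kappa=\kappa_\lambda$, so that $\tilde I=I_\lambda(f)$. Lemma A.3 then gives the upper bound, and Theorem 3.1 gives the lower bound. Corollary 3.1 follows from the two theorems. ■

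For a field $H$, let $|H|_{\rm op}$ be the norm of the operator from $L^2(0,1)$ to $L^2(-1,1)$ with kernel $H_u'(\tau)$. Its Hilbert–Schmidt norm is $|H|_2$.

**Lemma A.5.** *Every field $H$ satisfies $C_\ell\ge C(15\ell|H|_{\rm op}^2/16)$.*

*Proof.* Let $T_n$ satisfy (5) and $\liminf n^{2/5}R_n(T_n)<Lc^2$. Put $\Psi(x,\tau)=\sum_lK_l(x)\psi_l(\tau)$, and take $P_n^\pm$ from Lemma A.1.

Under $P_0$, the pair $(n^{2/5}T_n,\Lambda_n)$ is asymptotically normal. Its first coordinate has limiting mean $\mu$ and variance $v^2=g_0\iint\Psi^2$. The limiting covariance is

$$\gamma=-\frac{Lc^3g_0}{\sigma_0}\iint\Psi(cu,\tau)H_u'(\tau)\,d\tau\,du.$$

The kernel $\Psi(cu,\tau)$ has rank at most $\ell$ and $L^2$ norm $v/(g_0c)^{1/2}$. Its singular value decomposition and the Cauchy–Schwarz inequality give

$$|\gamma|\le v\,Lc^{5/2}(g_0\ell)^{1/2}|H|_{\rm op}/\sigma_0. \tag{A10}$$

By Le Cam's third lemma (van der Vaart 1998, Example 6.7), $n^{2/5}T_n$ converges in law to $N(\mu\pm\gamma,v^2)$ under $P_n^\pm$.

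If $v=0$, both limits are the point $\mu$. The assumed bound on the radius then forces both $\mu>0$ and $\mu<0$, which is impossible. So $v>0$, and (A3) gives $\gamma+\mu\ge zv$ and $\gamma-\mu\ge zv$. Thus $\gamma\ge zv$. Together with (A10), this yields $Lc^2\ge C(15\ell|H|^2_{\rm op}/16)$. ■

*Proof of Theorem 3.3.* Suppose that $I(f)<\infty$. We first record two consequences of Lemmas A.3 and A.4 for product weights. The choice $p(u)=1-u^2$, $\kappa\equiv\infty$ gives

$$C_1\le C(I^*(f)). \tag{A11}$$

For $0<a<1$, the choice $p(u)=(1-a^2)1(u\le a)$, $\kappa\equiv\kappa_\lambda(a)$ gives

$$C_1\le C\Big(\tfrac{15}8\,a(1-a^2)^2\mathcal E(\kappa_\lambda(a))\Big). \tag{A12}$$

(a) We have $J\in\mathcal H$ and $(\log f)'=J'\circ F$ almost everywhere. So $f$ is log-concave if and only if $J$ is concave.

If $J$ is concave, then $\langle J,G-J\rangle\ge0$ for every $G\ge J$ in $\mathcal H$. Hence $G_\kappa=J$ for all $\kappa$, and the three informations agree. Theorem 3.1 and (A11) give $C_1=C(I_\lambda(f))$.

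Conversely, suppose that $G_\kappa=J$ for some $\kappa>0$. For smooth $\phi\ge0$ with compact support in $(0,1)$, the function $J+t\phi$ is feasible for small $t>0$. Thus $\langle J,\phi\rangle\ge0$, and $J$ is concave.

Now let $f$ not be log-concave. Then $G_\kappa\ne J$ for all $\kappa>0$, so $\mathcal E(\kappa)<I(f)$ by uniqueness, and $I_\lambda(f)<I(f)$.

Suppose, for a contradiction, that $C_1\le C(I_\lambda(f))$. Lemma A.5 gives $|H^*|_{\rm op}\ge|H^*|_2$, so the kernel of $H^*$ has rank one. Because $\lambda>0$, it follows that $G_\kappa$ is a multiple of one fixed function for almost every $\kappa>0$. Letting $\kappa\to0$ in $J\le G_\kappa\le(1+\kappa)J$ shows that this function is proportional to $J$. Minimality then gives $G_\kappa=J$ for those $\kappa$, a contradiction. Hence $C_1>C(I_\lambda(f))$, and (A11) gives $I^*(f)<I_\lambda(f)$.

(b) Define $I^{(1)}\in(0,\infty)$ by $C_1=C(I^{(1)})$. By (A11) and (A12),

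$$I^{(1)}\ge I^*(f),\qquad\tfrac{15}8(1-u^2)^2\mathcal E(\kappa_\lambda(u))\le I^{(1)}/u\quad(0<u<1).$$

Split the integral (4) at $|u|=u_0:=I^*(f)/I(f)$, and use $\mathcal E\le I(f)$ on the inner part. This gives

$$I_\lambda(f)\le\tfrac{15}8u_0I(f)+I^{(1)}\log(1/u_0)\le I^{(1)}\{2+\log(1/u_0)\}.$$

(c) Put $J_0(\tau)=\min(\tau,1-\tau)$, $y_j=\frac14+2^{-j-3}$ and

$$D_j=4^{-j}\min\{1,\ 32^j(J_0-y_j)_+\},\qquad J=J_0+\sum_{j=1}^MD_j.$$

Define $f_M$ through its quantile function $F^{-1}(\tau)=\int_{1/2}^\tau dt/J(t)$. Then $f_M=J\circ F$ satisfies A. It is unimodal because $J$ increases on $[0,\frac12]$. It has exponential tails because $J=J_0$ outside $[\frac14,\frac34]$.

The intervals $[y_j,y_j+32^{-j}]$ are disjoint and lie in $[\frac14,\frac12]$. The $D_j$ are therefore orthogonal in $\mathcal H$, with $\|D_j\|^2=2^{j+1}$. Since $\|J_0\|=1$, we get $I(f_M)\le2^{M+3}$. Since $J(\frac12)\ge\frac12$, we get $I^*(f_M)\ge1$.

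We next bound $I_\lambda(f_M)$ from below. Note that $J<1$. If $j\le M$ and $\kappa\le4^{-j}/2$, any $G$ between $J$ and $(1+\kappa)J$ rises by at least $4^{-j}/2$ across $[y_j,y_j+32^{-j}]$. This interval and its reflection contribute at least $2^{j-1}$ to $\|G\|^2$. The condition $\kappa_\lambda(u)\le4^{-j}/2$ holds when $|u|\le2^{-j-2}$. Hence

$$I_\lambda(f_M)\ge\frac{15}{16}\left(\frac{63}{64}\right)^2\sum_{j=1}^M2^{j-1}2^{-j-1}\ge\frac M5. \tag{A13}$$

Finally, we construct a field whose operator norm is bounded in $M$. Let $i(u)$ be the least integer $i\ge0$ with $2^{-i}\le\sqrt\lambda\,|u|$, and put

$$H_u=(1-u^2)\Big\{\big(1+\tfrac43\,4^{-i(u)}\big)J_0+\sum_{j\le\min(i(u),M)}D_j\Big\}.$$

We have $D_j\le4^{1-j}J_0$, so $\sum_{j>i}D_j\le\frac43\,4^{-i}J_0$. The expression in braces therefore lies between $J$ and $(1+\frac43\lambda u^2)J$, and $H$ is a field.

The term involving $J_0$ has Hilbert–Schmidt norm at most $\frac73(16/15)^{1/2}<2.5$. For the other term, let $\psi$ be a unit vector in $L^2(0,1)$. Write $\int D_j'\psi=2^{(j+1)/2}c_j$, where $\sum c_j^2\le1$ by Bessel's inequality. The condition $j\le i(u)$ means that $|u|<2^{1-j}/\sqrt\lambda$. The image of $\psi$ thus has squared norm at most

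$$\sum_{j,j'}|c_jc_{j'}|\,2^{(j+j')/2+1}\,\frac{2^{2-\max(j,j')}}{\sqrt\lambda}=\frac8{\sqrt\lambda}\sum_{j,j'}|c_jc_{j'}|\,2^{-|j-j'|/2}\le\frac{47}{\sqrt\lambda},$$

since $\sum_{k\in\mathbb Z}2^{-|k|/2}<5.83$. Consequently $|H|_{\rm op}^2\le100/\sqrt\lambda$. Lemma A.5 and (A13) now give

$$\frac{C_\ell}{C(I_\lambda(f_M))}\ge\left(\frac{16\,I_\lambda(f_M)}{15\,\ell\,|H|^2_{\rm op}}\right)^{2/5}\ge\left(\frac{\sqrt\lambda\,M}{500\,\ell}\right)^{2/5}.\qquad■$$
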